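\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Recovering the Gaussian localization error of a diffusion from pairs of points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can the localization error of a tracking experiment be absorbed into a different drift and a different diffusion tensor? We answer this question for trajectories of two points, recorded at one arbitrary time step with an isotropic Gaussian error of unknown amplitude, in any dimension. We consider smooth uniformly elliptic diffusions whose coefficients have bounded derivatives and whose tensor varies at a bounded rate along the drift. The initial density obeys a local Harnack inequality, which is automatic at steady state. We prove that two such models with different error amplitudes generate the same pairs only if both are Ornstein--Uhlenbeck processes with a Gaussian, possibly flat, initial density. In all other cases the law of the pairs determines the error and the transition probability, and also the drift and the tensor when forces are known to derive from a potential. We further show that a population of immobile particles generates the same pairs as a diffusion of this class if and only if the population is Gaussian.
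\end{abstract}

\section{Introduction}
Maps of drift and diffusion are built from single particle trajectories by collecting the displacements that start in each region of space. Such maps depend on the data only through pairs of consecutive points, and each point carries a localization error. Hoze and Holcman \cite{HH} expanded the transition probability of the observed points for a small error and a short time step. They found that it is approximately that of another diffusion, with a modified tensor, and they recover the physical tensor after calibrating the error separately. They also discuss how to tell a potential well from an immobile particle.

This leads to a question. When are the noisy pairs of a diffusion \emph{exactly} the pairs of another diffusion? Whenever they are, no analysis of pairs can separate instrumental from physical noise. Since the drift, the tensor and the initial density are all unknown functions, one could expect this to happen often.

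The usual ways of estimating the error use more than one time lag. For free diffusion, it is read from the covariance of successive increments \cite{Berglund,VBF}. With a drift, conditional moments at short lags are fitted to parametrized coefficients \cite{Bottcher,Lehle}. Nonparametric recovery from one fixed lag has been studied for reversible diffusions observed without error \cite{HS,GHR,Nickl}. In regression, Reiers{\o}l \cite{Reiersol} showed that normality is the obstacle to identifying a linear relation between noisy variables. Schennach and Hu \cite{SH} extended this to scalar nonlinear regression with a residual independent of the regressor, a structure that one step of a nonlinear diffusion does not generally have.

The closest results are those of Gassiat, Le Corff and Leh\'ericy \cite{GLL1,GLL2}. They identify a noise of arbitrary law from two dependent observations, provided the Laplace transform of the signal has order of growth less than two. This requires tails lighter than Gaussian, and it fails for every diffusion considered here, by the lower bound in \eqref{aronson} below. Their extension to orders less than three \cite[Theorem 2]{GLL1} is for stationary chains on the line and uses the Markov property, hence at least three points.

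We show here that, for an isotropic Gaussian error and under the regularity assumptions of section \ref{model}, two points determine the error unless the process is an Ornstein--Uhlenbeck (OU) process with a Gaussian initial density. The dimension and the time step are arbitrary, the tensor may depend on position, and we assume neither stationarity, nor detailed balance, nor decay of the density. The proof is a Liouville argument. A blurred transition density is an entire function, and this forces the coefficients of any diffusion that generates it to be entire. High powers of the Fokker--Planck operator then show that these coefficients grow too slowly to be nonlinear.

Section 2 presents the model and the law of the observed pairs. Section 3 proves the main result. Section 4 describes the ambiguity that remains for OU processes and characterizes the populations of immobile particles that imitate a diffusion. Three auxiliary lemmas are proved in the appendices.

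\section{Pairs of points generated by a noisy diffusion}
\subsection{Stochastic model}\label{model}
Particles move in $\R^d$, $d\geq1$, according to the It\^o equation
\begin{equation}
dX_\tau=a(X_\tau)\,d\tau+\sqrt{2D(X_\tau)}\,dW_\tau,
\end{equation}
with generator $L=\sum D_{ij}\partial_i\partial_j+a\cdot\nabla$. Every diffusion in this article satisfies the following assumption.
\begin{itemize}
\item[(A)] The drift $a$ and the symmetric tensor $D$ are smooth, and their derivatives of each order $\geq1$ are bounded. The tensor is bounded and uniformly positive definite, and $(a\cdot\nabla)D$ is bounded.
\end{itemize}
The last condition is automatic when $D$ is constant, when $a$ is bounded, or when $\nabla D=O(1/|x|)$.

The position $X_0$ is distributed according to a \emph{population}, by which we mean a nonzero positive measure $\rho$ with $\sup_x\rho(B(x,1))<\infty$. Probability laws and the uniform density are both allowed. We say that $\rho$ is \emph{regular} if it has a positive density such that, for some $C$,
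\begin{equation}\label{harnack}
\rho(y)\leq C\rho(x)\qquad\text{whenever }|x-y|\leq (1+|x|)^{-1}.
\end{equation}
This holds if $|\nabla\log\rho|\leq C(1+|x|)$. It also holds for every stationary population, by the elliptic Harnack inequality for $L^*\rho=0$ on balls of radius $2/(1+|x|)$, on which the rescaled coefficients are uniformly bounded.

The recorded points are
\begin{equation}
Y_0=X_0+\sigma\eta_0,\qquad Y_1=X_{\Delta t}+\sigma\eta_1,
\end{equation}
where $\sigma\geq0$ and $\eta_0,\eta_1$ are standard Gaussian vectors, independent of each other and of $X$. A \emph{model} is a quadruple $(a,D,\rho,\sigma)$. Its \emph{pair law} is the distribution of $(Y_0,Y_1)$, which has infinite mass if $\rho$ does. The time step $\Delta t>0$ is known, and in the proofs we take it as the unit of time.

We write $P_\tau$ for the transition operator and $q_\tau(x,y)$ for its density, with $P=P_1$ and $q=q_1$. Two standard facts will be used. First, $q_\tau$ is smooth and solves both Kolmogorov equations, and for $\tau$ in a compact subset of $(0,\infty)$,
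\begin{equation}\label{aronson}
C^{-1}e^{-C|y-\theta_\tau(x)|^2}\leq q_\tau(x,y)\leq Ce^{-|y-\theta_\tau(x)|^2/C},
\end{equation}
where $\theta_\tau$ is the flow of $a$, a bi-Lipschitz map \cite[Theorems 1.2 and 2.1, Remark 1.3]{MPZ}. Second, for a Schwartz function $f$, the curve $\tau\mapsto P_\tau f$ is differentiable in the Schwartz space, with derivative $LP_\tau f=P_\tau Lf$. Indeed, the derivatives of the stochastic flow have moments bounded uniformly in $x$, and $E_x(1+|X_\tau|^2)^{-n}\leq C_n(1+|x|^2)^{-n}$ on bounded time intervals \cite{Kunita}.

\subsection{Transition probability of the observed points}
For $s>0$, let $g=g_s$ be the density of $\mathcal N(0,sI)$ and let $G=G_s$ be convolution with $g$. This operator is injective on tempered distributions, because $\hat g$ has no zeros. The function $g$ is entire, with
\begin{equation}\label{gz}
|g(x+i\eta)|=e^{|\eta|^2/2s}g(x).
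\end{equation}
For any population, $G\rho$ is therefore entire, and
\begin{equation}\label{Grho}
|G\rho(z)|\leq Ce^{|\im z|^2/2s}\ \text{ on }\C^d,\qquad G\rho(x)\geq e^{-C(1+|x|^2)}\ \text{ on }\R^d.
\end{equation}
Add an error of variance $s$ to both points of $\rho(dx)q(x,y)dy$. The first point then has density $G\rho$ and, by Bayes' rule, the transition operator becomes
\begin{equation}\label{KPG}
KPG,\qquad\text{where}\quad Kf=\frac{G(f\rho)}{G\rho}.
\end{equation}
For a uniform population $K=G$, and \eqref{KPG} is the double convolution expanded in \cite{HH}.

\subsection{Gaussian populations}
We call a population \emph{Gaussian} if its density is proportional to $e^{-(x-m)^TJ(x-m)/2}$ with $J\geq0$. These densities are exactly the bounded exponentials of polynomials of degree at most two. They are flat along the kernel of $J$. A model is \emph{linear Gaussian} if $D$ is constant, $a$ is affine and $\rho$ is Gaussian.

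Suppose that $\rho$ is Gaussian and $P(x,\cdot)=\mathcal N(Ex+e,\Gamma)$. With $R=(I+sJ)^{-1}$, we have $K(x,\cdot)=\mathcal N(m+R(x-m),sR)$. Adding the error thus preserves $m$ and acts by
\begin{equation}\label{blur}
(J,E,e,\Gamma)\longmapsto\big(JR,\ ER,\ e+E(I-R)m,\ \Gamma+sI+sERE^T\big).
\end{equation}
Gaussian populations will be recognized as follows.

\begin{lemma}\label{gauss}
Let $\mu$ be a population on $\R^n$. If $G\mu$ has no zero in $\C^n$, then $G\mu$ is Gaussian. If moreover $\mu$ is not carried by a hyperplane, then $\mu$ is Gaussian.
\end{lemma}
\begin{proof}
Write $G\mu=e^h$ with $h$ entire. By \eqref{Grho}, $\re h\leq C(1+|z|^2)$, so $h$ is a polynomial of degree at most two by the Borel--Carath\'eodory inequality. As $G\mu$ is bounded on $\R^n$, it is Gaussian. In suitable orthogonal coordinates $(x',x'')$, it is an integrable Gaussian function of $x'$ alone. By injectivity of $G$, the measure $\mu$ is invariant under translations of $x''$, so $\mu=\mu'\otimes dx''$. The measure $\mu'$ is finite and its Fourier transform is the exponential of a quadratic polynomial. Hence it is a multiple of a normal law, which is nondegenerate unless $\mu$ is carried by a hyperplane.
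\end{proof}

\section{Recovering the localization error}
\begin{theorem}\label{main}
Let $(a,D,\rho,\sigma)$ and $(\tilde a,\tilde D,\tilde\rho,\tilde\sigma)$ satisfy (A) and have the same pair law. Assume that either
\begin{enumerate}
\item[(i)] both populations are regular, or
\item[(ii)] both tensors are constant and the supports of both populations have interior points.
\end{enumerate}
If $\sigma\neq\tilde\sigma$, then both models are linear Gaussian.
\end{theorem}

The proof occupies sections \ref{packets} to \ref{caseii}. We may suppose that $s=\sigma^2-\tilde\sigma^2>0$. Cancelling the smaller error and using \eqref{KPG}, we obtain
\begin{equation}\label{identity}
\tilde\rho=G\rho,\qquad \tilde P=KPG.
\end{equation}
By continuity, the second identity holds at every starting point.

\subsection{Gaussian packets}\label{packets}
For a complex polynomial $Q$ in $d$ variables, let $|Q|_\Lambda$ be the maximum of $|Q|$ on the polydisc $|\xi|_\infty\leq\Lambda$. We write $\|\cdot\|$ for the norm of $L^2(\R^d,dx)$. A \emph{$k$-packet} is a function
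\[
F(y)=Q(\partial_z)g(z-y),\qquad \deg Q\leq2k,\quad z\in\C^d,\quad |z|\leq\sqrt k.
\]
From now on, $k$ is a large integer. The positive constants $C,c,\gamma$ may change from line to line, but do not depend on $k$ or on the packet. We claim that
\begin{gather}
\|F\|\geq e^{-Ck}|Q|_1,\label{p1}\\
\|\nabla F\|\leq C\sqrt k\,\|F\|,\qquad |F(y)|+|\hat F(y)|\leq e^{Ck-\gamma|y|^2}\|F\|.\label{p2}
\end{gather}
The Fourier transform is $\hat F(\xi)=Q(-i\xi)e^{-i\xi\cdot z-s|\xi|^2/2}$. On the cube $[-1,1]^d$, the exponential has modulus at least $e^{-C\sqrt k}$. Expanding in Legendre polynomials gives $|Q|_1\leq C^k\|Q(-i\,\cdot)\|_{L^2([-1,1]^d)}$, and \eqref{p1} follows.

For $z=x+i\eta$, we can write $F(y)=e^{i\eta\cdot y/s}h((y-x)/\sqrt s)$, where $h$ is a combination of the normalized Hermite functions $h_\alpha$ with $|\alpha|\leq2k$. So is $\hat h$. The spectrum of the harmonic oscillator gives $\|\nabla h\|^2\leq(4k+d)\|h\|^2$. Mehler's formula with parameter $1/2$ gives $\sum_{|\alpha|\leq2k}h_\alpha(w)^2\leq C4^ke^{-|w|^2/3}$. Since $|x|,|\eta|\leq\sqrt k$, we obtain \eqref{p2}.

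In particular, a packet $u$ of norm one satisfies
\begin{equation}\label{S}
\|u\|\geq e^{-Ck},\qquad \|\nabla u\|\leq C\sqrt k\,\|u\|,\qquad |u(x)|\leq e^{Ck-\gamma|x|^2}.
\end{equation}
We say that a Markov kernel $T$ \emph{transmits packets} if, for all large $k$ and all $k$-packets,
\begin{equation}\label{transmit}
\sup_{x\in\R^d}e^{-|x|^2}|TF(x)|\geq e^{-Ck^{4/3}}\|F\|.
\end{equation}
To check this property we shall use the implication
\begin{equation}\label{L2sup}
\|w\|\geq e^{-Ck^{4/3}},\quad |w(x)|\leq e^{Ck-\gamma|x|^2}
\quad\Longrightarrow\quad
\sup_xe^{-|x|^2}|w(x)|\geq e^{-C'k^{4/3}}.
\end{equation}
It holds because a ball of radius $O(k^{2/3})$ about the origin carries half of the norm of $w$.

\subsection{Transmission of packets by the motion and by the error}
We show here that $KP$ transmits packets when $\rho$ is regular. For the motion, we use the logarithmic convexity method of Agmon and Nirenberg \cite{AN}.

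\begin{lemma}\label{motion}
If a Schwartz function $u$ satisfies \eqref{S}, so does $Pu$, with new constants.
\end{lemma}
\begin{proof}
The third bound follows from \eqref{aronson}. For the other two, write $L=-S+b\cdot\nabla$, where $S=-\nabla\cdot D\nabla$ and $b=a-\nabla\cdot D$. By (A), $\nabla b$ and $(b\cdot\nabla)D$ are bounded. Set $v=P_\tau u$, $H=\|v\|^2$ and $\mathcal E=\langle Sv,v\rangle$. Integration by parts gives $|H'+2\mathcal E|\leq CH$ and, with summation over repeated indices,
\begin{align*}
\mathcal E'+2\|Sv\|^2&=2\re\int D_{ij}\,\partial_ib_l\,\partial_lv\,\partial_j\bar v
-\int\big[(\nabla\cdot b)D_{ij}+b\cdot\nabla D_{ij}\big]\partial_iv\,\partial_j\bar v\\
&\leq C\mathcal E.
\end{align*}
Since $\mathcal E^2\leq H\|Sv\|^2$, the ratio $N=\mathcal E/H$ satisfies $N'\leq CN$ as long as $H>0$. Also $(\log H)'\geq-2N-C$. As $N(0)\leq Ck$, we conclude that $H$ stays positive on $[0,1]$, that $N(1)\leq Ck$, and that $H(1)\geq e^{-Ck}H(0)$.
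\end{proof}

\begin{lemma}\label{error}
If $\rho$ is regular and $u$ satisfies \eqref{S}, then $\sup_xe^{-|x|^2}|Ku(x)|\geq e^{-Ck^{4/3}}$.
\end{lemma}
\begin{proof}
Iterating \eqref{harnack} along a segment gives, for $r\geq1$,
\begin{equation}\label{chain}
\rho(y)\leq\rho(x)e^{C+Cr|x-y|}\qquad\text{if }|x|,|y|\leq2r.
\end{equation}
Hence $\rho(x)\geq e^{-C(1+|x|^2)}$. Averaging \eqref{harnack} over a ball of radius $1/(2+|x|)$ gives $\rho(x)\leq C(1+|x|)^d$.

Choose $r=r_0\sqrt k$, with $r_0\geq1$ so large that $\|u\|_{L^2(B_r)}\geq\|u\|/2$, where $B_r=B(0,r)$. Fix a probability density $\phi$ whose Fourier transform is supported in the unit ball and which satisfies $\phi(h)\leq Ce^{-2|h|^{9/10}}$. One can take the normalized square of the Fourier transform of a real even bump function of Gevrey class $21/20$. Set $\Lambda=k^{2/3}$ and $\phi_\Lambda(h)=\Lambda^d\phi(\Lambda h)$. For large $k$, all $x\in B_r$ and all $h$,
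\begin{equation}\label{ratio}
\phi_\Lambda*\rho(x)\geq c\rho(x),\qquad \rho(x-h)\leq C\rho(x)e^{|\Lambda h|^{9/10}}.
\end{equation}
The first bound follows from \eqref{chain}, because $r/\Lambda\to0$. For $|h|\leq r$ so does the second, because $r|h|\leq r^{11/10}\Lambda^{-9/10}|\Lambda h|^{9/10}$ and $r^{11/10}\Lambda^{-9/10}=O(k^{-1/20})$. For $|h|>r$, we have $\rho(x-h)/\rho(x)\leq e^{Ck}|h|^d$, while $|\Lambda h|^{9/10}\geq k^{21/20}$.

Consider the local average $\bar u=\phi_\Lambda*(\rho u)/(\phi_\Lambda*\rho)$. By \eqref{ratio} and Minkowski's inequality,
\[
\|\bar u-u\|_{L^2(B_r)}\leq C\int\Lambda^de^{-|\Lambda h|^{9/10}}\|u(\cdot-h)-u\|\,dh
\leq\frac C\Lambda\|\nabla u\|\leq Ck^{-1/6}\|u\|.
\]
Thus $\|\bar u\|_{L^2(B_r)}\geq\|u\|/4$, and so $\|\phi_\Lambda*(\rho u)\|\geq e^{-Ck}$. Since $|\hat\phi_\Lambda|\leq e^{s\Lambda^2/2}\hat g$, Plancherel's identity gives $\|G(\rho u)\|\geq e^{-Ck^{4/3}}$. We also have $|G(\rho u)(x)|\leq e^{Ck-\gamma|x|^2}$. We conclude by \eqref{L2sup}, as $G\rho$ is bounded.
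\end{proof}

\subsection{Drift and tensor of a diffusion with a blurred transition probability}
\begin{proposition}\label{rigid}
Suppose that a diffusion satisfying (A) has transition operator $P=TG$, where $T$ is a Markov kernel.
\begin{enumerate}
\item[(a)] If $TF\not\equiv0$ for every nonzero packet $F$, then $a$ and $D$ extend to entire functions.
\item[(b)] If $T$ transmits packets, then $D$ is constant and $a$ is affine.
\end{enumerate}
\end{proposition}
\begin{proof}
We first bound the time derivatives of $q_\tau$ at complex arrival points, following Bernstein's classical argument for separately analytic functions. For $\tau\geq1$ we have $P_\tau=P_{\tau-1}TG$. By \eqref{gz}, $q_\tau(x,z)$ is then entire in $z$ and bounded by $Ce^{|\im z|^2/2s}$. It is continuous in $\tau$ by Vitali's theorem. Let $c_j(x,z)$ be its Chebyshev coefficients as a function of $\tau\in[1,2]$. They are entire in $z$ and obey the same bound. For real $z$, analyticity in time (Lemma \ref{time} in appendix A) gives $|c_j(x,z)|\leq Ce^{|x|^2-2\varepsilon j}$ for some $\varepsilon>0$. Apply the three lines theorem to $\zeta\mapsto c_j(x,\re z+\zeta\im z)$ on the strip $0\leq\im\zeta\leq2$. At $\zeta=i$ it gives
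\[
|c_j(x,z)|\leq Ce^{|x|^2+|z|^2/s-\varepsilon j}.
\]
The Chebyshev series thus converges for all $z$, and for $\tau$ in a fixed complex neighborhood of $[1,2]$. By Cauchy's inequalities, its $k$th derivative at $\tau=1$ is an entire function $v_k(x,\cdot)$ with
\begin{equation}\label{vk}
|v_k(x,z)|\leq C^{k+1}k!\,e^{|x|^2+|z|^2/s}.
\end{equation}

Let $M=L^*$ be the Fokker--Planck operator. The forward equation gives $v_k(x,\cdot)=M^kv_0(x,\cdot)$ on $\R^d$. Moreover, if $F$ is the packet defined by $Q$ and $z$, then
\begin{equation}\label{jet}
Q(\partial_z)v_0(x,z)=TF(x).
\end{equation}
Under the assumption of (a), it follows that no nonzero $Q(\partial_z)$ annihilates all the functions $v_0(x,\cdot)$ at any one point. By Lemma \ref{cramer} in appendix B, the coefficients of $M$ are entire. Those of orders two and one are $D$ and $2\nabla\cdot D-a$, which proves (a).

For (b), write $M^k=p_k(z,\partial_z)$, with the coefficients on the left. The identity $v_k=M^kv_0$ now holds on $\C^d$. Fix $|z|\leq\sqrt k$ and take $Q=p_k(z,\cdot)$ in \eqref{jet}. Combining \eqref{p1}, \eqref{transmit} and \eqref{vk}, we find
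\[
|p_k(z,\cdot)|_1\leq e^{Ck^{4/3}}\qquad\text{for }|z|\leq\sqrt k.
\]
Lemma \ref{root} in appendix B allows us to take the $k$th root. It gives $|p_1(z,\cdot)|_1\leq Ck^4e^{Ck^{1/3}}$ for $|z|+\sqrt d\leq\sqrt k$. Choosing $k$ of order $|z|^2$, we obtain
\begin{equation}
|p_1(z,\cdot)|_1\leq Ce^{C|z|^{2/3}}\qquad\text{on }\C^d.
\end{equation}
With Cauchy's inequalities, this shows that $D$ and $\nabla a$ are entire of order at most $2/3$. They are bounded on $\R^d$. By the Phragm\'en--Lindel\"of and Liouville theorems, an entire function of one variable of order less than one, bounded on the real axis, is constant. Hence $D$ and $\nabla a$ are constant along every real line.
\end{proof}

\subsection{Recovering the population}\label{casei}
We now prove Theorem \ref{main} in case (i). Only the regularity of $\rho$ is needed. By Lemmas \ref{motion} and \ref{error}, the kernel $KP$ transmits packets. By \eqref{identity} and Proposition \ref{rigid}, the tensor $\tilde D$ is constant and $\tilde a$ is affine. Thus $\tilde q$ is the exponential of a quadratic polynomial.

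We next exclude complex zeros of $\tilde\rho$. This step adapts to densities an argument made for characteristic functions in \cite{GLL1,GLL2}. Identity \eqref{identity} extends analytically to
\[
\tilde\rho(z)\,\tilde q(z,y)=\iint g(z-x')\,q(x',y')\,g(y-y')\,\rho(dx')\,dy',\qquad z\in\C^d.
\]
If $\tilde\rho(z)=0$, the complex measure $\nu=g(z-\cdot)\rho$ satisfies $\nu PG=0$, so $\nu P=0$. Lemma \ref{time} gives $\nu=0$, which is impossible since $g$ has no zeros. By Lemma \ref{gauss}, both $\tilde\rho$ and $\rho$ are Gaussian.

It remains to identify $a$ and $D$. The blur of $\rho(x)q(x,y)$ is $\tilde\rho(x)\tilde q(x,y)$, which has no zero in $\C^{2d}$. By Lemma \ref{gauss} in dimension $2d$, we have $P(x,\cdot)=\mathcal N(Ex+e,\Gamma)$ with $\Gamma>0$. By \eqref{blur}, $ER=\exp(\nabla\tilde a)$, so $E$ is invertible. Choose $s'>0$ with $\Gamma>s'I$. Then
\[
P=TG_{s'},\qquad T(x,\cdot)=\mathcal N(Ex+e,\Gamma-s'I).
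\]
Let $F$ be a $k$-packet of norm one built on $g_{s'}$. By \eqref{p2}, half of the norm of $\hat F$ lies in $|\xi|\leq C\sqrt k$. As $TF$ is a Gaussian convolution of $F$ composed with an invertible affine map, we get $\|TF\|\geq e^{-Ck}$ and $|TF(x)|\leq e^{Ck-\gamma|x|^2}$. By \eqref{L2sup}, $T$ transmits packets. Proposition \ref{rigid}, applied with $s'$, shows that $D$ is constant and $a$ is affine. \qed

\subsection{Constant tensors and irregular populations}\label{caseii}
In case (ii), we prove directly that $\rho$ is Gaussian. It is then regular, and section \ref{casei} applies. We use the theorem of Alessandrini and Vessella \cite{AV}: for a uniformly parabolic equation with Lipschitz leading coefficients and locally bounded lower order terms, a solution that vanishes on an open set at a given time vanishes everywhere at that time.

If $KPF\equiv0$ for a packet $F$, then $PF$ vanishes on the support of $\rho$. Hence $PF\equiv0$, and $F=0$ by Lemma \ref{motion}. By Proposition \ref{rigid}(a), the drift $\tilde a$ is entire.

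For $f\in C_c^\infty$, the function $N_f(z)=\int g(z-x)PGf(x)\rho(dx)$ is entire and equals $\tilde\rho\tilde Pf$ on $\R^d$. The operator $M'=\tilde\rho\tilde L\tilde\rho^{-1}$ therefore satisfies $M'N_f=N_{\tilde Lf}$. Suppose that $Q(\partial_z)N_f(z)=0$ for all $f$, at some point $z$. The corresponding packet then satisfies $(F\rho)PG=0$, so $F\rho=0$ by Lemma \ref{time}. As $F$ is analytic and vanishes on an open set, $Q=0$.

By Lemma \ref{cramer}, the first order coefficient $\tilde a-2\tilde D\nabla\log\tilde\rho$ of $M'$ is entire. Since $\tilde D$ is constant, $\nabla\log\tilde\rho$ is entire, and so is $\log\tilde\rho$. Thus $\tilde\rho$ has no complex zero, and $\rho$ is Gaussian by Lemma \ref{gauss}. \qed

\subsection{Recovering the drift and the diffusion tensor}
We say that the drift \emph{derives from a potential} $U$ if $a=\nabla\cdot D-D\nabla U$. This is always true in dimension one.

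\begin{corollary}\label{recover}
Among the models with (A) and a regular population, the pair law of a model that is not linear Gaussian determines $\sigma$, $\rho$ and $P_{\Delta t}$. If drifts are known to derive from a potential, it also determines $a$ and $D$.
\end{corollary}
\begin{proof}
Theorem \ref{main} gives $\sigma$, and deconvolution gives $\rho$ and $q$. The rest is the classical argument for reversible processes \cite{HS}. The semigroup is self-adjoint in $L^2(e^{-U}dx)$, so $q(x,y)/q(y,x)=e^{U(x)-U(y)}$ determines $U$ up to a constant. The spectral theorem then gives $P_\tau=P^\tau$ for all $\tau$, hence $L$.
\end{proof}

Taking both populations uniform and $\tilde\sigma=0$ in Theorem \ref{main} shows when the effective diffusion of \cite{HH} can be made exact.

\begin{corollary}
Assume (A) and $\sigma>0$. If $G_{\sigma^2}P_{\Delta t}G_{\sigma^2}$ is the transition operator at time $\Delta t$ of a diffusion satisfying (A), then $D$ is constant and $a$ is affine.
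\end{corollary}

\section{Ornstein--Uhlenbeck processes and immobile particles}
\subsection{Equivalent models for an Ornstein--Uhlenbeck process}
The exception in Theorem \ref{main} does occur. In dimension one, take $a(x)=-\lambda(x-\mu)$ with $\lambda>0$, at steady state, and set $v=D/\lambda$. The pair is Gaussian, with variance $v+\sigma^2$ and covariance $ve^{-\lambda\Delta t}$. The same law is produced by
\begin{equation}\label{family}
\tilde\sigma^2=\sigma^2-s,\qquad
\tilde\lambda=\lambda+\frac1{\Delta t}\log\Big(1+\frac sv\Big),\qquad
\tilde D=\tilde\lambda(v+s),
\end{equation}
for every $s$ with $-v(1-e^{-\lambda\Delta t})<s\leq\sigma^2$. This is the familiar ambiguity of linear Gaussian regression \cite{Reiersol}. It persists in higher dimensions, away from resonances.

\begin{proposition}
Consider a linear Gaussian model with $a(x)=Bx+a_0$, and let $\beta_1,\dots,\beta_d$ be the eigenvalues of $B$. Assume that no $\beta_i\pm\beta_j$ is a nonzero integer multiple of $2\pi\sqrt{-1}/\Delta t$, as is the case when they are real. Then every $\tilde\sigma\geq0$ close enough to $\sigma$ belongs to a linear Gaussian model with the same pair law.
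\end{proposition}
\begin{proof}
The transition probability has parameters
\[
E=e^B,\qquad e=\int_0^1e^{\tau B}a_0\,d\tau,\qquad \Gamma=2\int_0^1e^{\tau B}De^{\tau B^T}d\tau.
\]
The differential of $(B,a_0,D)\mapsto(E,e,\Gamma)$ is block triangular. With $\psi(\beta)=\int_0^1e^{\tau\beta}d\tau$, its diagonal blocks have eigenvalues $e^{\beta_j}\psi(\beta_i-\beta_j)$, $\psi(\beta_i)$ and $2\psi(\beta_i+\beta_j)$. None of these vanishes, so the map is locally onto. Formula \eqref{blur} makes sense for small $s$ of either sign, and substitution shows that the maps for $s$ and $-s$ are inverse to each other. For $s=\sigma^2-\tilde\sigma^2$ small, it therefore gives the parameters of the required model, once the constant factor in the population is matched.
\end{proof}

\subsection{Immobile particles and a criterion of detection}
At the lower end of the family \eqref{family}, both $\tilde\lambda$ and $\tilde D$ vanish, so the particles do not move. We now find all the populations that produce this illusion. An \emph{immobile population} has the pair law of $(X_0+\sigma\eta_0,X_0+\sigma\eta_1)$. No regularity of $\rho$ is assumed.

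\begin{theorem}\label{immobile}
An immobile population $\rho$, observed with an error $\sigma>0$, has the pair law of some model satisfying (A) if and only if $\rho$ is Gaussian. Every such model is then linear Gaussian.
\end{theorem}
\begin{proof}
Let $\rho$ be Gaussian and $s=\sigma^2$. By \eqref{blur}, the observed transition probability is $\mathcal N(m+R(x-m),s(I+R))$. It is that of an OU process centered at $m$ and observed without error. Along an eigenvector of $J$ with eigenvalue $j>0$, its parameters are
\begin{equation}\label{phantom}
\lambda=\frac{\log(1+\sigma^2j)}{\Delta t},\qquad D=\lambda\Big(\sigma^2+\frac1j\Big).
\end{equation}
For $j=0$ they are $\lambda=0$ and $D=\sigma^2/\Delta t$.

Conversely, suppose that $(\tilde a,\tilde D,\tilde\rho,\tilde\sigma)$ has the same pair law as $\rho$. If $\tilde\sigma\geq\sigma$, cancelling the error $\sigma$ equates a measure carried by the diagonal with one that gives the diagonal no mass. Hence $s=\sigma^2-\tilde\sigma^2>0$, and $\tilde\rho=G\rho$, $\tilde P=KG$. We show that $K$ transmits packets.

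Write a $k$-packet of norm one as $F(y)=Z(y)g(z-y)$, where $Z$ is a polynomial of degree at most $2k$. Since $G\partial^\alpha g_s=\partial^\alpha g_{2s}$, there is a $k$-packet $f$ centered at $0$ with $Gf=Zg_{2s}$. On any ball $|y|\leq C\sqrt k$, the moduli of $F$ and $Gf$ agree up to a factor $e^{\pm C'k}$. In particular, $\|f\|\geq\|Gf\|\geq e^{-Ck}$.

By Lemma \ref{motion} applied to $\tilde P$, there is a point $|x|\leq C\sqrt k$ where $|\tilde Pf(x)|\geq e^{-Ck}\|f\|$. As $G(\rho\,Gf)=\tilde\rho\,\tilde Pf$, the lower bound in \eqref{Grho} gives
\[
\int|Gf|\,d\rho\geq e^{-Ck}\|f\|.
\]
Because $|Gf(y)|\leq e^{Ck-\gamma|y|^2}\|f\|$, half of this integral comes from a ball of radius $C\sqrt k$, whose mass is $O(k^{d/2})$. On that ball we replace $Gf$ by $F$ and apply the Cauchy--Schwarz inequality. With Parseval's identity, this gives
\[
e^{-Ck}\leq\int|F|^2d\rho=(2\pi)^{-d}\int\widehat{F\rho}\;\overline{\hat F}\,d\xi.
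\]
By \eqref{p2}, $|\widehat{F\rho}|\leq e^{Ck}$ and $|\hat F(\xi)|\leq e^{Ck-\gamma|\xi|^2}$. So $\widehat{F\rho}$ has norm at least $e^{-Ck}$ on a ball $|\xi|\leq C\sqrt k$, and $\|G(F\rho)\|\geq e^{-Ck}$. Since also $|G(F\rho)(x)|\leq e^{Ck-\gamma|x|^2}$, implication \eqref{L2sup} shows that $K$ transmits packets.

By Proposition \ref{rigid}, $\tilde D$ is constant and $\tilde a$ is affine. As in section \ref{casei}, a complex zero $z$ of $\tilde\rho$ would give $G(g(z-\cdot)\rho)=0$, which is impossible. Finally, $\rho$ is not carried by a hyperplane $\{\ell=0\}$, for otherwise $K$ would annihilate the packet $\ell g$. By Lemma \ref{gauss}, $\rho$ and $\tilde\rho$ are Gaussian.
\end{proof}

\section{Discussion and Conclusion}
Within the class of Theorem \ref{main}, any departure from the linear Gaussian model makes the localization error identifiable from pairs. An anharmonic well, a tensor that varies in space, or a non-Gaussian initial density is enough. The effective diffusion of \cite{HH} is then only an approximation, and the information on the error lies in what it leaves out.

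The exception is the harmonic well at steady state, a model commonly fitted to data. By \eqref{phantom}, a Gaussian cluster of immobile particles reproduces the density, the converging drift map and every conditional moment of such a well. An elliptic cluster produces an elliptic well, so anisotropy does not exclude this artifact. The other criterion of \cite{HH}, which is to vary the time lag, does exclude it. Indeed, for a linear Gaussian model or an immobile cluster with a normal initial law, the covariances $C_n=\operatorname{Cov}(Y_n,Y_0)$ of three successive points give $\sigma^2I=C_0-C_1C_2^{-1}C_1$. For a non-Gaussian immobile population, Theorem \ref{immobile} shows that one lag already suffices.

These results concern the exact pair law. They provide neither an estimator nor a rate of convergence, and they do not cover non-Gaussian errors or motion blur. By a linear change of coordinates, they apply to an anisotropic error of known shape. An error of unknown shape allows further ambiguities. For example, if $a$, $D$ and $\rho$ do not depend on $x_1$, an error of variance $s$ in that coordinate alone is equivalent to adding $s/\Delta t$ to $D_{11}$. We have not classified these cases.

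\section{Appendices}
\subsection*{Appendix A: Analyticity in time}
The iteration below is that of Dong and Zhang \cite{DZ}, with a radius adapted to the unbounded drift.

\begin{lemma}\label{time}
Assume (A). Let $\varepsilon>0$ and let $I\subset(0,\infty)$ be a compact interval. The functions $\tau\mapsto q_\tau(x,y)$ extend holomorphically to a common neighborhood of $I$, where they are bounded by $Ce^{\varepsilon|x|^2}$. Moreover, if a complex measure $\nu$ satisfies $\int e^{\varepsilon|x|^2}d|\nu|<\infty$ and $\nu P=0$, then $\nu=0$.
\end{lemma}
\begin{proof}
Fix $j\geq1$ and $x$. Set $r=c(j+|x|^2)^{-1/2}$, where $c\leq1$ and $c^2\leq\frac12\min I$. On $B(x,jr)$ we have $r|a|\leq C$. For any solution of $\partial_\tau v=Lv$ and any ball $B(x',r)\subset B(x,jr)$, the rescaled interior Schauder estimate therefore gives
\[
|\partial_\tau v(\tau',x')|\leq Cr^{-2}\sup_{[\tau'-r^2,\tau']\times B(x',r)}|v|.
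\]
Time derivatives of $q_\tau(\cdot,y)$ are solutions, so we can apply this $j$ times. The total time used is $jr^2\leq c^2$. By \eqref{aronson}, for $\tau\in I$,
\[
|\partial_\tau^jq_\tau(x,y)|\leq C^{j+1}(j+|x|^2)^j\leq C^{j+1}\varepsilon^{-j}j!\,e^{\varepsilon j+\varepsilon|x|^2}.
\]
This proves the first statement. It follows that $\int q_\tau(x,y)\nu(dx)$ is analytic for $\tau>0$. It vanishes for $\tau\geq1$, hence for all $\tau>0$. Letting $\tau\to0$ in $\nu P_\tau=0$ gives $\nu=0$.
\end{proof}

\subsection*{Appendix B: Differential operators with entire coefficients}
\begin{lemma}\label{cramer}
Let $M=\sum_{|\alpha|\leq2}m_\alpha(x)\partial^\alpha$ on $\R^d$. Let $\mathcal F$ be a family of entire functions such that $Mf$ has an entire extension for each $f\in\mathcal F$. If the vectors $(\partial^\alpha f(z))_{|\alpha|\leq2}$, $f\in\mathcal F$, span the whole space at every $z\in\C^d$, then each $m_\alpha$ has an entire extension.
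\end{lemma}
\begin{proof}
Choose as many functions $f_i\in\mathcal F$ as there are indices $\alpha$, and set $W=\det(\partial^\alpha f_i)$. Cramer's rule gives $Wm_\alpha=W_\alpha$ on $\R^d$, with $W_\alpha$ entire. For two such choices, $W_\alpha W'=W'_\alpha W$ holds on $\R^d$, hence on $\C^d$. The quotients $W_\alpha/W$ thus agree on the overlaps of the open sets $\{W\neq0\}$, and these sets cover $\C^d$.
\end{proof}

The last lemma shows that the coefficients of $M^k$ cannot all be small near a point where those of $M$ are large. The point $w$ in the proof is selected as in Zalcman's rescaling lemma \cite{Zalcman}.

\begin{lemma}\label{root}
Let $M=p(z,\partial_z)$ have order at most two and entire coefficients, and write $M^k=p_k(z,\partial_z)$. Then, with $C$ depending only on $d$,
\[
|p(z,\cdot)|_1\leq Ck^4\max_{|w-z|_\infty\leq1}|p_k(w,\cdot)|_1^{1/k}.
\]
\end{lemma}
\begin{proof}
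We use Bernstein's inequalities for a polynomial $Q$ of degree at most $n$: $|\partial^\beta Q|_\Lambda\leq(n/\Lambda)^{|\beta|}|Q|_\Lambda$, and $|Q|_{t\Lambda}\leq t^n|Q|_\Lambda$ for $t\geq1$. For a constant $\kappa\geq1$ chosen below, set
\[
\delta(w)=1-|w-z|_\infty,\qquad \Lambda(w)=\frac{\kappa k^2}{\delta(w)},\qquad \Phi(w)=\delta(w)^3|p(w,\cdot)|_{\Lambda(w)}.
\]
The function $\Phi$ tends to zero at the boundary of the polydisc, so it attains its maximum at an interior point $w$. Write $\delta=\delta(w)$, $\Lambda=\Lambda(w)$ and $m=|p(w,\cdot)|_\Lambda$. If $|w'-w|_\infty\leq\delta/2$, then $\delta/2\leq\delta(w')\leq3\delta/2$, so
\[
|p(w',\cdot)|_\Lambda\leq\tfrac94\,|p(w',\cdot)|_{\Lambda(w')}\leq18m.
\]
Cauchy's inequalities give $|\partial_z^\beta p(w,\cdot)|_\Lambda\leq18m\,\beta!\,(2/\delta)^{|\beta|}$. By Leibniz's rule, $p_{j+1}=\sum_\beta\partial_\xi^\beta p_j\,\partial_z^\beta p/\beta!$. At the point $w$ and for $j<k$, we obtain
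\[
|p_{j+1}-p_jp|_\Lambda\leq18m\,|p_j|_\Lambda\sum_{\beta\neq0}\Big(\frac4{\kappa k}\Big)^{|\beta|}\leq\frac m{3k}|p_j|_\Lambda,
\]
provided $\kappa=\kappa(d)$ is large. By induction,
\[
|p_k-p^k|_\Lambda\leq\Big[\Big(1+\frac1{3k}\Big)^k-1\Big]m^k\leq\frac{m^k}2.
\]
Since $|p^k|_\Lambda=m^k$, we get $m^k\leq2|p_k(w,\cdot)|_\Lambda\leq2\Lambda^{2k}|p_k(w,\cdot)|_1$. Finally,
\[
|p(z,\cdot)|_1\leq\Phi(z)\leq\delta^3m\leq2\kappa^2k^4|p_k(w,\cdot)|_1^{1/k}.\qedhere
\]
\end{proof}

\end{document}
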